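\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\B}{{\mathbb{B}}}
\newcommand{\UU}{{\mathcal{U}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ou}{\overline{u}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\co}{co}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\title[Pontryagin principle with a Fourier condition]{A Pontryagin principle with a Fourier condition on the delay measures for Mayer problems governed by functional differential equations}
\author{Claude}
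\date{Autonomous unpublished manuscript}
\begin{abstract}
We strengthen the Pontryagin principle for a Mayer problem with terminal constraints and a delay functional differential equation, assuming differentiability only along the optimal trajectory. Two singular variations with a mild regularity in time define a family of measures on the delay interval. Given a sequence of frequency scales, the multipliers can be chosen so that the Fourier transforms of these measures tend to zero in the mean along a subsequence. When the remainders of the data are quadratic, one multiplier serves for all frequencies; for variations which are Lipschitz in time and whose nonzero delays stay away from zero, the measures are then absolutely continuous. For normal control-affine problems, under rank and regularity assumptions, the new principle is also sufficient for optimality up to first order in the uniform norm. The maximum principle and the Goh conditions are not.
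\end{abstract}
\maketitle
\noindent
{\bf Key words:} Pontryagin principle; functional differential equation; singular control; Rajchman measure.\\
{\bf MSC2020:} 49K21, 34K35, 42A38.

\section{Introduction}
This paper deals with the Mayer problem
\[
\left.
\begin{array}{rl}
{\rm Maximize} & J(x,u) := g^0(x(T))\\
{\rm when} & x \in C^0([-r,T], \R^n)\cap PC^1([0,T], \R^n),\ \ u \in PC^0([0,T], U)\\
 & x'(t) = f(t, x_t, u(t)) \text{ outside a finite set},\ \ x_0 = \phi \\
 & g^j(x(T)) \geq 0 \text{ for } 1\le j\le n_i\\
 & g^j(x(T)) = 0 \text{ for } n_i< j\le n_i+n_e.
\end{array}
\right\} ({\mathfrak M})
\]
Here $U\subset\R^d$ is any nonempty set, $x_t(\theta):=x(t+\theta)$, and $\phi\in\mathcal C:=C^0([-r,0],\R^n)$. Our assumptions refer to a given admissible process $(\ox,\ou)$.
\begin{equation}\label{H1}
\left.
\begin{array}{l}
f:[0,T]\times\mathcal C\times U\to\R^n \text{ is continuous;}\\
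D(t,u):=D_2f(t,\ox_t,u) \text{ exists and is norm-continuous in } (t,u);\\
f(t,\ox_t+\psi,u)-f(t,\ox_t,u)-D(t,u)\psi=o(\Vert\psi\Vert_\infty) \text{ as } \psi\to0,\\
\text{uniformly for } t\in[0,T] \text{ and } u \text{ in any compact subset of } U.
\end{array}
\right\}
\end{equation}
\begin{equation}\label{H2}
\text{Each } g^j \text{ is continuous near } \ox(T) \text{ and differentiable at } \ox(T).
\end{equation}
One of the three theorems also uses the following assumption.
\begin{equation}\label{H3}
\left.
\begin{array}{l}
\text{The remainder in \eqref{H1} is } O(\Vert\psi\Vert_\infty^2), \text{ with the same uniformity;}\\
g^j(\ox(T)+z)-g^j(\ox(T))-Dg^j(\ox(T))z=O(|z|^2) \text{ for all } j.
\end{array}
\right\}
\end{equation}

Blot and Kon\'e \cite[Theorem 4.1]{BK} obtained a Pontryagin principle for $(\mathfrak M)$ by the needle method of Michel \cite{Mi}. Their assumptions of continuous differentiability imply \eqref{H1} and \eqref{H2}. We show that more can be concluded from these weaker assumptions. On a singular arc, a control which oscillates with frequency $\xi$ moves the state by $O(1/\xi)$. Through the delay, it changes the criterion by $1/\xi$ times a Fourier coefficient of a delay measure. This effect is of first order with respect to the state, and at an optimum it must disappear.

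This is the condition (FC) of Theorem \ref{th1}. It needs no normality and no convexity, and it concerns two-sided variations which are almost Lipschitz in time. Under \eqref{H3}, Theorem \ref{th2} gives stronger conclusions with a single multiplier. Theorem \ref{th3} is a converse: for normal control-affine problems with compact control set, injective Lipschitz input matrix and a mild condition on the faces of $\co U$, no other first-order condition is missing.

Let us place these results among earlier ones. The maximum principle for functional differential equations goes back to Banks \cite{Ba}. Nonsmooth versions are in \cite{CW,BV}, and state-dependent delays are treated in \cite{JM}. For ordinary differential equations, the assumptions of Michel were weakened by Blot and Yilmaz \cite{BY}, and Sussmann \cite{Su} dispenses with uniqueness of trajectories. These works extend the range of the classical conclusions. Our theorems do not cover their nonsmooth data, but they add conclusions which do not follow from the classical ones.

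For singular controls without delay, the condition of Goh \cite{Go} holds without normality \cite[Chapter 20]{AS}. Angrisani and Rampazzo study it for Lipschitz fields and for boundary controls \cite{AR1,AR2}. Higher-order conditions for singular controls with delay are given in \cite{Ma,Me,MM}. For point delays, (FC) reduces to equalities of Goh type (Remark \ref{rem1}). Its main content lies in the continuous singular part of the delay measures, which such equalities do not see (Example \ref{ex1}). We know of no earlier condition of this kind.

Several ideas of the proofs are borrowed. Selecting a multiplier whose quadratic form has finite index is the method of Agrachev and Sarychev, see \cite{AS}. We apply it to sequences of oscillations, so that no second derivative is needed. Lemma \ref{chat} is a form of the chattering lemma of Gamkrelidze \cite{Ga}. The iterated weak limits of characters in Lemma \ref{four} are inspired by de Leeuw and Katznelson \cite{LK}. The use of faces in Section 6 is in the spirit of Visintin \cite{Vi}.

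Section 2 fixes the notation and Section 3 contains the linear tools. The theorems are stated and illustrated in Section 4. The necessary conditions are proved in Section 5 and the converse in Section 6.

\section{Notation}
$PC^0$, $PC^1$ and $AC$ stand for piecewise continuous, piecewise $C^1$ and absolutely continuous. Controls have their one-sided limits in $U$; they are taken right-continuous on $[0,T)$ and left-continuous at $T$. A \emph{process} satisfies all the requirements of $(\mathfrak M)$ except perhaps the terminal constraints. It is \emph{admissible} when it satisfies these too.

The process $(\ox,\ou)$ is a \emph{local solution} when it maximizes $J$ among the admissible processes with $\Vert x-\ox\Vert_\infty$ small. It is a \emph{first-order solution} when, for each $c>0$,
\[
J(x,u)\le J(\ox,\ou)+c\Vert x-\ox\Vert_\infty
\]
for all admissible processes with $\Vert x-\ox\Vert_\infty$ small enough. Solutions and local solutions are first-order solutions.

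We set $m:=1+n_i+n_e$, $G:=(g^0,\dots,g^{m-1})$, $\Gamma:=DG(\ox(T))$, and
\begin{gather*}
L(t):=D(t,\ou(t)),\qquad A(t,u):=D(t,u)-L(t),\\
F(t,u):=f(t,\ox_t,u)-f(t,\ox_t,\ou(t)).
\end{gather*}
$\B$ is the closed Euclidean unit ball of $\R^m$, and $\mathbf e_j$ denotes a canonical basis vector. Continuous linear maps $\mathcal C\to\R^n$ are identified with matrix measures carried by $[-r,0]$. Functions given on $[0,T]$ are extended by zero unless otherwise stated.

A \emph{scale} is a sequence of positive numbers $\epsilon_k\to0$. We fix a free ultrafilter $\UU$ on $\N$, and $\lim_\UU$ is the limit along it. We write $Z^k\approx\tilde Z^k$ when both sequences are bounded in $L^\infty(0,T)$ and their difference tends to $0$ in $L^1(0,T)$. The \emph{index} of a real quadratic form is the supremum of the dimensions of the subspaces on which it is positive definite.

A function is \emph{almost Lipschitz} when $[0,T]$ is, up to a null set, a countable union of Borel sets on each of which the function is Lipschitz. An example is the product of a Lipschitz function and a Borel function with countably many values. A finite measure is a \emph{Rajchman measure} when its Fourier transform vanishes at infinity.

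\section{Linear functional differential equations}
\subsection{The delay measures}
The range of $D$ is norm-separable. Hence there is a finite positive measure $\rho$ on $[-r,0]$ with respect to which all the $D(t,u)$ are absolutely continuous. Let $\mathfrak K:=L^1([0,T]\times[-r,0],dt\otimes\rho)=L^1(0,T;L^1(\rho))$, and let $\iint$ denote the integral for $dt\otimes\rho$. A \emph{step kernel} is a finite sum $\sum_j 1_{I_j}(t)\kappa_j(\theta)$ with disjoint intervals $I_j$. Step kernels are dense in $\mathfrak K$. For $\kappa\in\mathfrak K$ we set
\[
\hat\kappa(t,\xi):=\int_{[-r,0)}e^{\ii\xi\theta}\kappa(t,\theta)\rho(d\theta),\qquad
\mathfrak m(\kappa,\xi):=\int_0^T|\hat\kappa(t,\xi)|\,dt\le\Vert\kappa\Vert_1 .
\]

\begin{proposition}\label{ker}
Let $\kappa\in\mathfrak K$.
\begin{enumerate}
\item[(i)] Let $Z^k$ be bounded in $L^\infty(-r,T)$. If $Z^k\to0$ weakly$^*$, then $\iint\kappa(t,\theta)Z^k(t+\theta)\to0$. If $Z^k\to0$ in $L^1$, then $\iint|\kappa(t,\theta)Z^k(t+\theta)|\to0$.
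\item[(ii)] $\int|\int_0^T\kappa(t,\theta)e^{\ii\eta t}dt|\,\rho(d\theta)\to0$ as $|\eta|\to\infty$.
\item[(iii)] If $\chi$ is the weak$^*$ limit of $e^{\ii\xi_k\theta}$ in $L^\infty(\rho)$ along $\UU$, then
\[
\lim\nolimits_\UU\mathfrak m(\kappa,\xi_k)=\int_0^T\Big|\int_{[-r,0)}\chi(\theta)\kappa(t,\theta)\rho(d\theta)\Big|dt .
\]
\item[(iv)] $\mathfrak m(\kappa,\cdot)$ vanishes at infinity if and only if $\hat\kappa(t,\cdot)$ does so for a.e.\ $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Fubini's theorem, $\iint\kappa(t,\theta)Z(t+\theta)$ is the integral of $Z$ against the $L^1$ function $s\mapsto\int\kappa(s-\theta,\theta)\rho(d\theta)$. Applied to $\kappa$ and $|\kappa|$, this gives (i). Assertions (ii) and (iii) are immediate for step kernels and extend by density.

In (iv), one implication is dominated convergence. For the other, the elements of $L^1(\rho)$ whose transform over $[-r,0)$ vanishes at infinity form a closed subspace. This subspace contains $\int_I\kappa(t,\cdot)dt$ for every interval $I$. By Lebesgue's differentiation theorem for Bochner integrals, it contains $\kappa(t,\cdot)$ for a.e.\ $t$.
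\end{proof}

\subsection{Adjoint equation}
Let $w$ be continuous with $w(0)=0$. By successive approximations and Gronwall's lemma, the equation
\begin{equation}\label{lin}
y(t)=\int_0^tL(s)y_s\,ds+w(t),\qquad y_0=0,
\end{equation}
has a unique solution, and $\Vert y\Vert_\infty\le C\Vert w\Vert_\infty$.

\begin{proposition}\label{res}
The equation $X(t)=I+\int_t^TX(s)L(s)([t-s,0])\,ds$ has a unique bounded Borel solution, which is absolutely continuous. If $w(t)=\int_0^t b$ with $b\in L^\infty$, the solution of \eqref{lin} satisfies $y(T)=\int_0^TX(t)b(t)dt$.
\end{proposition}
\begin{proof}
The equation is a Volterra equation with bounded kernel, which gives existence and uniqueness. If $l$ is the density of $L$, then $X(t)-I=\iint X(s)l(s,\theta)1_{[t,T]}(s+\theta)$. As in the previous proof, this is the integral over $[t,T]$ of a fixed $L^1$ function. Finally $L(s)y_s=\int_0^sL(s)([t-s,0])y'(t)dt$, so
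\[
\int_0^TXb=\int_0^T\Big(X(t)-\int_t^TX(s)L(s)([t-s,0])ds\Big)y'(t)\,dt=y(T).\qedhere
\]
\end{proof}

\section{Pontryagin principle}
\begin{definition}
A \emph{variation} is a finite list $\beta=(\beta_l,v_l)_l$, where the weights $\beta_l:[0,T]\to\R_+$ are bounded Borel functions and the $v_l$ are Borel functions with values in a compact subset of $U$. We set
\[
F_\beta(t):=\sum_l\beta_l(t)F(t,v_l(t)),\quad A_\beta(t):=\sum_l\beta_l(t)A(t,v_l(t)),\quad |\beta|:=\Big\Vert\sum_l\beta_l\Big\Vert_\infty .
\]
Variations are added by concatenation, and multiplied by nonnegative functions through their weights.

The variation $\beta$ is \emph{regular} when $F_\beta$ is almost Lipschitz and there is a variation $\tilde\beta$ with $F_\beta+F_{\tilde\beta}=0$ a.e. It is \emph{strongly regular} when moreover $F_\beta$ and $A_\beta$ are Lipschitz on $[0,T]$ (the latter in norm), and there is $r_0>0$ such that all the measures $A_\beta(t)$ vanish on the subsets of $(-r_0,0)$.
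\end{definition}

For instance, let $f=f_0(t,\psi)+\sum_ju_jf_j(t,\psi)$ with $t\mapsto f_j(t,\ox_t)$ Lipschitz. If $\ou(t)\pm\delta\mathbf e_j\in U$ on a Borel set $S$ and $U$ is closed, then $(1,\ou+\delta1_S\mathbf e_j)$ is a regular variation.

Given $p\in AC([0,T],\R^{n*})$ and two variations $\beta,\beta'$, we define scalar measures on $[-r,0]$, and the transforms of their delayed parts, by
\[
\nu_t^{\beta\beta'}(d\theta):=p(t)\,A_\beta(t)(d\theta)\,F_{\beta'}(t+\theta),\qquad
\hat\nu_t^{\beta\beta'}(\xi):=\int_{[-r,0)}e^{\ii\xi\theta}\nu_t^{\beta\beta'}(d\theta).
\]
These measures have a density $\kappa^{\beta\beta'}\in\mathfrak K$. Our main result is the following one.

\begin{theorem}\label{th1}
Assume \eqref{H1} and \eqref{H2}. Let $(\ox,\ou)$ be a first-order solution of $(\mathfrak M)$ and let $(\epsilon_k)$ be a scale. Then there exist $\lambda=(\lambda_0,\dots,\lambda_{m-1})$, $p\in AC([0,T],\R^{n*})$ and an infinite set $\mathbb K\subset\N$ such that
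\begin{enumerate}
\item[(NN)] $\lambda\ne0$;
\item[(Si)] $\lambda_j\ge0$ for $0\le j\le n_i$;
\item[(Sl)] $\lambda_jg^j(\ox(T))=0$ for $1\le j\le n_i$;
\item[(AE)] $p(t)=p(T)+\int_t^Tp(s)L(s)([t-s,0])\,ds$ for all $t\in[0,T]$;
\item[(T)] $p(T)=\sum_j\lambda_jDg^j(\ox(T))$;
\item[(MP)] $p(t)f(t,\ox_t,\ou(t))\ge p(t)f(t,\ox_t,u)$ for all $t\in[0,T]$ and $u\in U$;
\end{enumerate}
and such that, for all regular variations $\beta,\beta'$,
\begin{enumerate}
\item[(G)] $\nu_t^{\beta\beta'}(\{0\})=\nu_t^{\beta'\beta}(\{0\})$ for a.e.\ $t$;
\item[(FC)] for every $M>1$,
\[
\lim_{k\in\mathbb K,\ k\to\infty}\ \sup_{1/M\le\epsilon_k|\xi|\le M}\ \int_0^T|\hat\nu_t^{\beta\beta'}(\xi)|\,dt=0 .
\]
\end{enumerate}
\end{theorem}

The first six conditions are the classical ones, (G) is the Goh condition, and we call (FC) the Fourier condition. The dependence of the multiplier on the scale cannot be avoided under \eqref{H1} and \eqref{H2} (Example \ref{ex2}). It disappears under \eqref{H3}.

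\begin{theorem}\label{th2}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}, and let $(\ox,\ou)$ be a local solution of $(\mathfrak M)$. Then there exists one pair $(\lambda,p)$ which satisfies {\rm (NN)--(MP)}, {\rm (G)} and the following conditions.
\begin{enumerate}
\item[(R)] If $\beta,\beta'$ are regular, then for a.e.\ $t$ the restriction of $\nu_t^{\beta\beta'}$ to $[-r,0)$ is a Rajchman measure.
\item[(AC)] If $\beta,\beta'$ are strongly regular, then for a.e.\ $t$ this restriction is absolutely continuous with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

For the converse, let $\Pi(t)$ be the orthogonal projection of $\R^d$ onto the subspace $\{v:\ou(t)\pm\delta v\in\co U\text{ for some }\delta>0\}$. We use the following condition.
\begin{equation}\label{aff}
\left.
\begin{array}{l}
U\text{ is compact and }\Pi\text{ is almost Lipschitz;}\\
F(t,u)=B(t)(u-\ou(t)),\ B\text{ is Lipschitz, each }B(t)\text{ is injective;}\\
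A(t,u)=\sum_{j=1}^d(u_j-\ou_j(t))D_j(t),\text{ the }D_j\text{ are norm-continuous.}
\end{array}
\right\}
\end{equation}
The requirement on $\Pi$ is automatic when $\co U$ is a polytope or a strictly convex body, since $\Pi$ is then a Borel function with finitely many values.

\begin{theorem}\label{th3}
Assume \eqref{H1}, \eqref{H2} and \eqref{aff}. If for every scale the conclusions of Theorem \ref{th1} hold with $\lambda_0>0$, then $(\ox,\ou)$ is a first-order solution.

In particular, if {\rm (NN)--(MP)} force $\lambda_0>0$, then $(\ox,\ou)$ is a first-order solution if and only if the conclusions of Theorem \ref{th1} hold for every scale.
\end{theorem}

\begin{remark}\label{rem1}
By Proposition \ref{ker}(iv), (R) implies (FC) for every scale. Conversely, suppose that the pair $(\lambda,p)$ satisfying (NN)--(MP) is unique up to a positive factor, as it is without terminal constraints. Since the scale is arbitrary, Theorem \ref{th1} then gives (R), without \eqref{H3}.

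In all cases, averaging $e^{\ii\xi h}\hat\nu_t^{\beta\beta'}(\xi)$ over $[1/\epsilon_k,2/\epsilon_k]$ shows that (FC) implies, for each $h\in(0,r]$,
\[
p(t)A_\beta(t)(\{-h\})F_{\beta'}(t-h)=0\quad\text{a.e.}
\]
When $\rho$ has no continuous singular part, these equalities are equivalent to (FC), by the Riemann--Lebesgue lemma.
\end{remark}

\begin{remark}
Under the qualification condition (QC) of \cite{BK}, the conditions (NN), (Si), (Sl) and (T) give $p(T)\neq0$, hence $p\ne0$ near $T$. In \cite{BK} the integral of the adjoint equation is cut at $t+r$, and it is deduced that $p$ vanishes identically on no interval $[t,\min\{t+r,T\}]$. We use the form (AE) instead, because this last assertion is not true in general.

Indeed, let $r=1$, $T=3$, $\phi=0$, $U=[-1,1]$, and maximize $x(3)$ for $x'(t)=-c(t)x(t-1)+u(t)$. Here $c\ge0$ is continuous, supported in $[2,3]$, with integral $1$. Then $x(3)=\int_0^3Xu$ with $X\ge0$ and $X=0$ on $[0,1]$. So $\ou=1_{[1,3]}$ is optimal, and every left-continuous $p$ satisfying (MP) vanishes on $[0,1]$.
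\end{remark}

The examples use the following fact. If the transform of a measure $\mu$ tends to $0$ at infinity, or uniformly on the bands $1/M\le\epsilon_k|\xi|\le M$ for every $M$, then the same holds for $b\mu$ with $b\in L^1(|\mu|)$. This is clear for trigonometric polynomials $b$ and follows in general by density.

\begin{example}\label{ex1}
Let $T>r$, $\phi=0$, $U=[-1,1]$, $c\ge0$, $q>1$, and let $\mu$ be a finite measure on $[-r,-r/2]$. Maximize $x^2(T)$ for
\[
(x^1)'=u,\qquad (x^2)'=u(t)\int x^1(t+\theta)\mu(d\theta)-c|x^1(t)|^q .
\]
The assumptions of \cite{BK} hold. The zero process satisfies \eqref{aff}, (NN)--(MP) and (G), with $p=(0,1)$ unique up to a positive factor. For $\beta=(1,1)$ and $t>r$ we have $\nu_t^{\beta\beta}=\mu$. By Remark \ref{rem1} and Theorem \ref{th3}, \emph{the zero process is a first-order solution if and only if $\mu$ is a Rajchman measure.}

Take for $\mu$ the Cantor--Lebesgue measure of constant ratio $\varrho\in(0,1/2)$. It has no atom, so all the equalities of Remark \ref{rem1} hold. By the Erd\H{o}s--Salem theorem \cite{Sa}, it is a Rajchman measure exactly when $1/\varrho$ is not a Pisot number. Thus Theorem \ref{th1} rules out the zero process for $\varrho=1/3$. When $q\ge2$, (AC) shows that the zero process is not a local solution, whatever $\varrho$ and $c$ are.
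\end{example}

\begin{example}\label{ex2}
Let $r=2$, $T=5$, $\phi=0$, $U=[-1,1]^2$ and $N_l=4^{l^2}$ for $l\ge1$. Take $\psi\in C_c^\infty(-2,0)$, nonnegative and positive on $[-3/2,-1/2]$. For $j=1,2$ let $\mu_j$ be $\psi$ times the Riesz product $\prod_{l\equiv j\ (\mathrm{mod}\ 2)}(1+\cos2\pi N_l\theta)$. Maximize $x^2(5)$ subject to $x^{2+j}(5)-x^2(5)\ge0$ $(j=1,2)$, for
\[
(x^1)'=u_1,\quad (x^2)'=u_2,\quad (x^{2+j})'=(3-t)^+u_1(t)\int x^1(t+\theta)\mu_j(d\theta).
\]
At the zero process, \eqref{aff} holds. The classical multipliers are given by $\lambda_1,\lambda_2\ge0$ and $\lambda_0=\lambda_1+\lambda_2>0$. For $\beta=(1,\mathbf e_1)$ and $2<t<3$ we have $\nu_t^{\beta\beta}=(3-t)(\lambda_1\mu_1+\lambda_2\mu_2)$.

Expanding the products shows two things. First, $\hat\mu_j(\xi)\to0$ when the distance from $|\xi|/2\pi$ to $\bigcup_{l\equiv j}[N_l/2,2N_l]$ tends to infinity. Second, $\hat\mu_j(2\pi N_l)\to\hat\mu_j(0)/2>0$ along $l\equiv j$. Hence no multiplier satisfies (R).

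However, for any scale there are $j$ and a subsequence along which the distance from $\log(1/\epsilon_k)$ to $\{\log N_l:l\equiv j\}$ tends to infinity. Then (G) and (FC) hold with $\lambda_0=\lambda_j=1$. By Theorem \ref{th3}, zero is a first-order solution.

Apply this to processes with $u_2$ constant and $u_1=0$ after time $3$. We obtain a continuous nondecreasing $\omega\ge0$, with $\omega(s)=o(s)$, such that $\min_jx^{2+j}(5)\le\omega(\max_{[0,3]}|x^1|)$ when $x^1$ is small. Now subtract $\omega(\Vert x^1_t\Vert_\infty)$ from the last two right-hand sides. The new problem satisfies \eqref{H1} and \eqref{H2}, has the same $F$, $A$ and $L$, and has zero as a local solution. So \eqref{H3} cannot be dropped from Theorem \ref{th2}.
\end{example}

\section{Proof of the Pontryagin principle}
As in \cite{Mi} and \cite{BK}, we first treat finitely many variations and conclude by compactness. We fix regular variations $\beta^1,\dots,\beta^N$ and set $\gamma:=\sum_j(\beta^j+\tilde\beta^j)$, so that $F_\gamma=0$. We also fix a compact set $U_0\subset U$ which contains the values of $\ou$ and of the controls of $\gamma$. Let $\mathcal V$ be the set of the variations with controls in $U_0$.

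We write $F_j,A_j$ for $F_{\beta^j},A_{\beta^j}$. Let $\mathcal A:=L^\infty([0,T],\R^N)$, with norm $\Vert a\Vert=\max_j\Vert a_j\Vert_\infty$. For $a\in\mathcal A$ we set $F[a]:=\sum_ja_jF_j$ and $A[a]:=\sum_ja_jA_j$, and we denote by $y^a$ the solution of \eqref{lin} with $w=\int_0^\cdot F[a]$. We define
\begin{gather*}
\mathcal L_1(a):=\Gamma y^a(T),\qquad \mathcal L_2(a):=\Gamma\int_0^TX(t)A_\gamma(t)y^a_t\,dt,\\
\mathcal Q(a,a'):=\Gamma\int_0^TX(t)A[a](t)y^{a'}_t\,dt .
\end{gather*}
Let $\mathcal N$ be the cone of the $z\in\R^m$ such that $z_0\ge0$, $z_j\ge0$ for the active inequality constraints, and $z_j=0$ for $j>n_i$. The set
\[
K:=\Big\{\Gamma\int_0^TXF_\beta\,dt-z:\ \beta\in\mathcal V,\ z\in\mathcal N\Big\}
\]
is a convex cone containing $0$.

With a row vector $\lambda$ we associate $p:=\lambda\Gamma X$. It satisfies (AE) and (T) by Proposition \ref{res}. If $\lambda\le0$ on $K$, then $\lambda\ge0$ on $\mathcal N$, which gives (Si) and (Sl). In that case we also have $\int_Ip(t)F(t,u)dt\le0$ for all intervals $I$ and all $u\in U_0$. By one-sided continuity, (MP) holds for all $t$ and all $u\in U_0$.

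\begin{lemma}\label{alg}
Let $V$ be a real vector space with a seminorm $\mathsf n$, possibly zero, and let $Q:V\times V\to\R^m$ be bilinear. One of the following assertions holds.
\begin{enumerate}
\item[(a)] There exist $\lambda\ne0$ with $\lambda\le0$ on $K$, a subspace $Y$ of finite codimension and a constant $C$ such that $\lambda Q(a,a)\le C\mathsf n(a)^2$ on $Y$.
\item[(b)] For every $\eta>0$ there exist $a_l\in V$, $q_l\in K$ and continuous functions $c_l:\B\to[0,1]$, $1\le l\le2m$, such that $a(e):=\sum_l\sqrt{c_l(e)}\,a_l$ satisfies
\[
\mathsf n(a(e))\le\eta,\qquad Q(a(e),a(e))+\sum_lc_l(e)q_l=e\qquad(e\in\B).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (a) fails. For $Y$ of finite codimension and $\eta'>0$, consider
\[
Z(Y):=K+\{Q(a,a):a\in Y,\ \mathsf n(a)\le\eta'\}.
\]
By homogeneity, a nonzero $\lambda$ bounded above on $Z(Y)$ would satisfy (a). Hence $\co Z(Y)=\R^m$.

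Call $a,a'$ orthogonal when $Q(a,a')+Q(a',a)=0$. Orthogonality to finitely many vectors defines a subspace of finite codimension. So, given $e\in\R^m$ and $Y$, we can choose successively finite sets $Z_0,\dots,Z_m\subset Z(Y)$ with $e\in\co Z_j$, such that the vectors of $Y$ used for different $Z_j$ are orthogonal.

The colourful Carath\'eodory theorem \cite{Br} states that a point of $\R^m$ which lies in the convex hull of each of $m+1$ sets is a convex combination of $m+1$ points, one from each set. Thus $e=\sum_jt_j(q'_j+Q(a'_j,a'_j))$ with pairwise orthogonal $a_j'$. This reads $e=q+Q(a,a)$, where $q\in K$, $a=\sum_j\sqrt{t_j}a'_j\in Y$ and $\mathsf n(a)\le(m+1)\eta'$.

Apply this in turn to the $2m$ vectors $\pm\mathbf e_j$, each time with $Y$ orthogonal to the vectors $a_l$ already obtained. Take for $c_l(e)$ the corresponding positive or negative part of $e_j$. For small $\eta'$ we obtain (b).
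\end{proof}

A \emph{continuous family} in $\mathcal V$ is a family $b(e)$, $e\in\B$, whose controls $v_l$ do not depend on $e$ and whose weights depend continuously on $e$ in $L^\infty$.

\begin{lemma}\label{chat}
Let $b(e)$ be a continuous family in $\mathcal V$ with $|b(e)|\le1$, and let $\delta>0$. There exist step controls $u_e$ with values in $U_0$ such that the measure of $\{u_e\ne u_{e'}\}$ tends to $0$ as $e'\to e$, and such that, for all $t$ and $e$,
\[
\Big|\int_0^t(F(s,u_e(s))-F_{b(e)}(s))ds\Big|+\Big\Vert\int_0^t(A(s,u_e(s))-A_{b(e)}(s))ds\Big\Vert\le\delta .
\]
\end{lemma}
\begin{proof}
Add the control $v_0=\ou$ with weight $b_0=1-\sum_{l\ge1}b_l$. The map $H(s,u):=(f(s,\ox_s,u),D(s,u))$ is bounded and uniformly continuous on $[0,T]\times U_0$. We have to make the primitives of $H(s,u_e(s))-\sum_{l\ge0}b_l(e,s)H(s,v_l(s))$ small.

Each $v_l$ is a limit in measure of step functions with values in $U_0$. Up to an arbitrarily small error, uniform in $e$, we may therefore suppose that the $v_l$ are step functions. Take a partition of mesh $\ell$ on whose cells they are constant. On each cell $I$, let $u_e$ take the values $v_0,v_1,\dots$ on consecutive intervals of lengths $\int_Ib_l(e,s)ds$. The switching times are continuous in $e$. If $\omega_H$ is a modulus of continuity of $H$, the primitives are bounded by $2T\omega_H(\ell)+2\ell\Vert H\Vert_\infty$, which is small with $\ell$.
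\end{proof}

The next lemma produces processes with prescribed values of $G$. It does not need uniqueness for the Cauchy problem.

\begin{lemma}\label{real}
There exist $\tau_0,C_0>0$ and a function $\Omega$ with $\Omega(h)=o(h)$, and $\Omega(h)=O(h^2)$ under \eqref{H3}, which have the following property.

Let $0<h\le\tau\le\tau_0$ and $\sigma>0$. Let $a:\B\to\mathcal A$ and $z:\B\to\R^m$ be continuous, and let $\beta(e)$ be a continuous family in $\mathcal V$. Set
\[
\Psi(e):=\mathcal L_1(a(e))+\tau\mathcal L_2(a(e))+\mathcal Q(a(e),a(e))+\Gamma\int_0^TXF_{\beta(e)}dt .
\]
Suppose that, for all $e\in\B$, we have $\Vert a(e)\Vert\le\tau$, $\Vert y^{a(e)}\Vert_\infty\le h$, $|\beta(e)|\le\tau h$ and
\begin{equation}\label{small}
|\Psi(e)-\sigma(e+z(e))|+C_0\tau^2h+\Omega(h)\le\sigma/2 .
\end{equation}
Then there exist a process $(x,u)$ and $e\in\B$ such that $\Vert x-\ox\Vert_\infty\le C_0h$ and
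\[
G(x(T))=G(\ox(T))+\sigma\big(z(e)+\tfrac12\mathbf e_0\big).
\]
\end{lemma}
\begin{proof}
The constants below depend only on the problem, $U_0$ and $\gamma$. Let $\Omega_0(h)$ be the supremum of the norms of the remainders of $f$ (for $u\in U_0$) and of $G$, over increments of norm at most $h$.

For small $\tau_0\le1$, the family
\[
b(e):=\sum_j\big((\tau+a_j(e))\beta^j+\tau\tilde\beta^j\big)+\beta(e)
\]
lies in $\mathcal V$ and satisfies $|b(e)|\le C\tau\le1$. Omitting $e$, we have
\[
F_b=F[a]+F_\beta,\qquad A_b=\tau A_\gamma+A[a]+A_\beta .
\]
Let $u_e$ be given by Lemma \ref{chat} with $\delta=\tau^2h$. Since $\int_0^tF[a]=y^a(t)-\int_0^tL(s)y^a_sds$, we have $|\int_0^tF(s,u_e(s))ds|\le c_1h$.

Put $c_2:=c_1\exp(T(1+\sup\Vert D\Vert))$, the supremum being taken over $[0,T]\times U_0$. Decrease $\tau_0$ so that $\Omega_0(h')\le h'$ for $h'\le c_2\tau_0$, and so that $G$ is continuous on the closed ball of centre $\ox(T)$ and radius $c_2\tau_0$. Let $\pi$ be the projection of $\R^n$ onto the ball of centre $0$ and radius $c_2h$. For continuous $y$ vanishing on $[-r,0]$, define
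\begin{align*}
\mathcal T(e,y)(t)&:=\int_0^t\big[f(s,\ox_s+(\pi\circ y)_s,u_e(s))-f(s,\ox_s,\ou(s))\big]ds,\\
\Phi(e,y)&:=\sigma^{-1}\big[G(\ox(T)+\pi(y(T)))-G(\ox(T))\big]-z(e).
\end{align*}
The integrand is bounded by a constant $c_3$. So $\mathcal T$ takes its values in the compact convex set $\mathcal Y$ of the $c_3$-Lipschitz functions on $[-r,T]$ which vanish on $[-r,0]$. Both maps are continuous, the first by dominated convergence. Let $\pi_\B$ be the projection onto $\B$. By Schauder's theorem, the map
\[
(e,y)\mapsto\big(\pi_\B(e-\Phi(e,y)+\tfrac12\mathbf e_0),\ \mathcal T(e,y)\big)
\]
has a fixed point $(e,y)\in\B\times\mathcal Y$.

At this point, $|y(t)|\le c_1h+(1+\sup\Vert D\Vert)\int_0^t\Vert y_s\Vert_\infty ds$. Hence $\Vert y\Vert_\infty\le c_2h$, the truncation is inactive, and $(\ox+y,u_e)$ is a process.

The map $s\mapsto y_s$ is $c_3$-Lipschitz into $\mathcal C$. Summation by parts therefore gives $|\int_0^t(A(s,u_e(s))-A_b(s))y_sds|\le C\delta$. With $\varepsilon:=\tau^2h+\Omega_0(c_2h)$ we obtain, uniformly in $t$,
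\begin{equation}\label{exp}
y(t)=\int_0^t\big[L(s)y_s+F[a](s)+F_\beta(s)+A_b(s)y_s\big]ds+O(\varepsilon).
\end{equation}
The estimate for \eqref{lin} gives $\Vert y-y^a\Vert_\infty\le C(\tau h+\varepsilon)$. Consequently $A_by_s=(\tau A_\gamma+A[a])y^a_s+O(\varepsilon)$. We insert this in \eqref{exp} and apply Proposition \ref{res} and \eqref{H2}. The result is
\[
|G(\ox(T)+y(T))-G(\ox(T))-\Psi(e)|\le C_0\varepsilon ,
\]
where we may take $C_0\ge c_2$. Set $\Omega(h):=C_0\Omega_0(c_2h)$. By \eqref{small}, $|\Phi(e,y)-e|\le1/2$. So $\pi_\B$ is also inactive, and $\Phi(e,y)=\frac12\mathbf e_0$.
\end{proof}

Given a scale, let $V$ be the vector space of the bounded sequences $\mathbf a=(a^k)$ in $\mathcal A$ such that $\Vert y^{a^k}\Vert_\infty=O(\epsilon_k)$. We define on $V$ the bilinear map
\[
Q(\mathbf a,\mathbf a'):=\lim\nolimits_\UU\epsilon_k^{-1}\mathcal Q(a^k,a'^k).
\]

\begin{lemma}\label{ind}
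\begin{enumerate}
\item[(i)] Under the assumptions of Theorem \ref{th1}, there exists $\lambda\ne0$ such that $\lambda\le0$ on $K$ and $\lambda Q$ has finite index on $V$.
\item[(ii)] Under the assumptions of Theorem \ref{th2}, there exist $\lambda\ne0$ with $\lambda\le0$ on $K$, a subspace $Y\subset\mathcal A$ of finite codimension and a constant $C$ such that
\begin{equation}\label{gar}
\lambda\mathcal Q(a,a)\le C\Vert y^a\Vert_\infty^2\qquad(a\in Y).
\end{equation}
This $\lambda$ satisfies {\rm (i)} for every scale.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (b) of Lemma \ref{alg}, we can write
\[
\sum_lc_l(e)q_l=\Gamma\int_0^TXF_{\beta(e)}dt-z(e),
\]
with a continuous family $\beta(e)$ in $\mathcal V$ and a continuous $z:\B\to\mathcal N$. For this $z$ and for small $\sigma$, the process given by Lemma \ref{real} is admissible and $J(x,u)\ge J(\ox,\ou)+\sigma/2$.

(i) Let $V_0\subset V$ be defined by $\lim_\UU\epsilon_k^{-1}\mathcal L_j(a^k)=0$ for $j=1,2$. It has finite codimension. Apply Lemma \ref{alg} to $V_0$ with $\mathsf n=0$. Case (a) gives the result, so we suppose (b).

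Choose $R$ such that $\Vert a^k(e)\Vert\le R$, $\Vert y^{a^k(e)}\Vert_\infty\le R\epsilon_k$ and $|\beta(e)|\le R^2$ for all $k$ and $e$. Fix $\alpha>0$ with $R\alpha\le\tau_0$ and $C_0R^3\alpha\le1/4$. We use Lemma \ref{real} with the families $\alpha a^k(e)$, $\alpha^2\epsilon_k\beta(e)$, $z(e)$ and with
\[
\tau=R\alpha,\qquad h=R\alpha\epsilon_k,\qquad\sigma=\alpha^2\epsilon_k .
\]
Along $\UU$ we have $\Psi(e)/\sigma\to e+z(e)$. The convergence is uniform in $e$, because only finitely many elements of $V_0$ are involved. Moreover $C_0\tau^2h\le\sigma/4$ and $\Omega(h)/\sigma\to0$. So \eqref{small} holds for infinitely many $k$. This gives admissible processes at distance at most $C_0R\alpha\epsilon_k$ from $\ox$ which increase $J$ by at least $\alpha^2\epsilon_k/2$. That is impossible at a first-order solution.

(ii) Apply Lemma \ref{alg} to $\mathcal Q$ on $\ker\mathcal L_1\cap\ker\mathcal L_2$, with $\mathsf n(a)=\Vert y^a\Vert_\infty$. Case (a) is \eqref{gar}, so we suppose (b). We have $\Omega(h)\le C_1h^2$ for small $h$. Choose $\eta$ with $C_1\eta^2\le1/4$, and then $R\ge\eta$ with $\Vert a(e)\Vert\le R$ and $|\beta(e)|\le R\eta$. We use Lemma \ref{real} with $\alpha a(e)$, $\alpha^2\beta(e)$, $z(e)$ and
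\[
\tau=R\alpha,\qquad h=\eta\alpha,\qquad\sigma=\alpha^2 .
\]
Now $\Psi(e)=\sigma(e+z(e))$, and \eqref{small} holds for all small $\alpha$. This contradicts local optimality, and \eqref{gar} is proved.

Finally, take any scale and $\mathbf a_1,\dots,\mathbf a_q\in V$ with $q>\operatorname{codim}Y$. For each $k$ there is a unit vector $c^k\in\R^q$ with $\sum_jc_j^ka_j^k\in Y$. By \eqref{gar}, the value of $\lambda\mathcal Q$ at this vector is at most $C'\epsilon_k^2$. With the unit vector $c=\lim_\UU c^k$, we find that $\lambda Q$ is nonpositive at $\sum_jc_j\mathbf a_j$. So the index is at most $\operatorname{codim}Y$.
\end{proof}

It remains to draw the consequences of the finiteness of the index. We first construct elements of $V$.

\begin{lemma}\label{wave}
Let $S\subset[0,T]$ be a Borel set on which $F_j$ is Lipschitz, let $\zeta\in\mathbb C$ with $|\zeta|=1$, and let $\xi_k\to+\infty$. There exist $a^k\in\mathcal A$, whose components other than the $j$-th are zero, such that
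\[
a^k_j\approx1_S\re(\zeta e^{\ii\xi_kt}),\qquad \xi_ky^{a^k}\approx1_SF_j\im(\zeta e^{\ii\xi_kt}).
\]
\end{lemma}
\begin{proof}
Write $\zeta e^{\ii\xi_kt}=\mathsf c^k(t)+\ii\,\mathsf s^k(t)$. Call cells the intervals contained in $[0,T]$ between consecutive solutions of $\zeta e^{\ii\xi_kt}=1$. They have length $2\pi/\xi_k$, and they cover $[0,T]$ up to a set whose measure tends to $0$.

On a cell $I$, let $a_j^k:=1_S(\mathsf c^k-c_I)$, where $c_I$ is the mean of $\mathsf c^k$ on $I\cap S$, or $0$ if this set is null. Outside the cells let $a^k_j:=0$. Then $|a^k_j|\le2$. The function $P^k(t):=\xi_k\int_0^ta^k_j$ vanishes at the ends of the cells, so $|P^k|\le4\pi$.

Let $\delta_I:=\min(|I\cap S|,|I\setminus S|)$. The means of $1_S$ on the cells converge to $1_S$ in $L^1$, so $\sum_I\delta_I\to0$. Since $\int_I\mathsf c^k=0$, we have
\[
\int_I|a_j^k-1_S\mathsf c^k|=\Big|\int_{I\cap S}\mathsf c^k\Big|\le\delta_I .
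\]
If $\delta_I=|I\cap S|$, then $|P^k|\le2\xi_k\delta_I$ on $I$. Otherwise $\int_I|a^k_j-\mathsf c^k|\le2\delta_I$, and so $|P^k-\mathsf s^k|\le2\xi_k\delta_I$ on $I$. In both cases $\int_I|P^k-1_S\mathsf s^k|\le(4\pi+1)\delta_I$. Thus $a^k_j\approx1_S\mathsf c^k$ and $P^k\approx1_S\mathsf s^k$. In particular $P^k\to0$ weakly$^*$.

Let $b$ be a Lipschitz extension of $F_j|_S$ to $[0,T]$. Then
\[
w^k(t):=\xi_k\int_0^ta_j^kF_j=P^k(t)b(t)-\int_0^tP^kb'\approx1_SF_j\mathsf s^k ,
\]
and $w^k\to0$ weakly$^*$. By Proposition \ref{ker}(i), the equi-Lipschitz functions $\int_0^tL(s)w_s^kds$ tend to $0$ pointwise, hence uniformly. The difference $\xi_ky^{a^k}-w^k$ solves \eqref{lin} with this forcing term, so it tends to $0$ uniformly.
\end{proof}

In the next two lemmas, $\beta^1$ and $\beta^2$ stand for any two members of the fixed list, possibly equal. We write $\kappa^{12}$ for $\kappa^{\beta^1\beta^2}$.

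\begin{lemma}\label{four}
If $\lambda Q$ has finite index on $V$, then {\rm (G)} holds for $\beta^1,\beta^2$, and
\begin{equation}\label{FU}
\lim\nolimits_\UU\ \sup_{1/M\le\epsilon_k|\xi|\le M}\mathfrak m(\kappa^{12},\xi)=0\qquad\text{for every }M>1 .
\end{equation}
\end{lemma}
\begin{proof}
The function $\mathfrak m(\kappa^{12},\cdot)$ is continuous and even, so the supremum is attained at some $\xi_k>0$. Let $c:=\lim_\UU\epsilon_k\xi_k>0$, and let $\chi$ be as in Proposition \ref{ker}(iii).

Take Borel sets $S,S'$ on which $F_1,F_2$ respectively are Lipschitz, and take $\zeta=\pm\ii$. For $\eta\in\R$, apply Lemma \ref{wave} with the frequencies $\xi_k-\eta$, once to $(F_1,S,1)$ and once to $(F_2,S',\zeta)$. Let $\mathbf a[\eta]\in V$ be the sum of the two sequences. Denote by $l_j$ the density of $p(t)A_j(t)$, and set
\[
\mathbf l:=1_S(t)l_1+\zeta1_{S'}(t)l_2,\qquad \mathbf b:=1_SF_1+\zeta1_{S'}F_2,\qquad \mathbf k(t,\theta):=\overline{\mathbf l(t,\theta)}\,\mathbf b(t+\theta).
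\]
By Lemma \ref{wave} and Proposition \ref{ker}(i),
\[
\lambda Q(\mathbf a[\eta],\mathbf a[\eta'])=\frac1c\lim\nolimits_\UU\iint\re\big(\mathbf l\,e^{\ii(\xi_k-\eta)t}\big)\im\big(\mathbf b(t+\theta)e^{\ii(\xi_k-\eta')(t+\theta)}\big).
\]
We use the identity $2\re z\im z'=\im(\bar zz')+\im(zz')$. The second term disappears in the limit, by Proposition \ref{ker}(ii). Hence
\begin{equation}\label{form}
\lambda Q(\mathbf a[\eta],\mathbf a[\eta'])=\frac1{2c}\im\iint\mathbf k(t,\theta)\,e^{\ii(\eta-\eta')t}e^{-\ii\eta'\theta}\chi(\theta).
\end{equation}

By Proposition \ref{ker}(ii) again, \eqref{form} tends to $0$ as $|\eta-\eta'|\to\infty$. On the other hand, take $\eta=\eta'=\xi_j$ and let $j$ run along $\UU$. Then $e^{-\ii\xi_j\theta}\to\overline\chi$ weakly$^*$, and \eqref{form} tends to
\[
\frac1{2c}\im\iint\mathbf k\,|\chi|^2=\pm\frac{\Delta(S,S')}{2c},
\]
where the sign is that of $\zeta/\ii$ and
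\[
\Delta(S,S'):=\iint\big[1_S(t)1_{S'}(t+\theta)\kappa^{12}-1_{S'}(t)1_S(t+\theta)\kappa^{21}\big]|\chi(\theta)|^2 .
\]
Suppose that $\Delta(S,S')\neq0$, and choose $\zeta$ so that the limit is positive. For any $q$ we can then pick $\eta_1,\dots,\eta_q$ among the $\xi_j$, far apart, such that the matrix $(\lambda Q(\mathbf a[\eta_l],\mathbf a[\eta_{l'}]))$ has diagonal entries at least $|\Delta|/4c$ and arbitrarily small other entries. The index is then at least $q$ for every $q$, a contradiction.

So $\Delta(S,S')=0$. Since $F_1$ and $F_2$ are almost Lipschitz, countable additivity extends this equality to all Borel sets $S,S'\subset[0,T]$; null sets do not contribute, by Fubini's theorem.

Take $S'\subset[0,s]$ and $S\subset(s,T]$. The term with $\kappa^{21}$ is zero because $\theta\le0$. So the image of the measure $\kappa^{12}|\chi|^2dt\otimes\rho$ under the injective map $(t,\theta)\mapsto(t,t+\theta)$ vanishes on all Borel subsets of $(s,T]\times[0,s]$. Let $s$ run through the rationals, and recall that $\kappa^{12}=0$ when $t+\theta<0$. We get $\chi\kappa^{12}=0$ a.e.\ on $\{\theta<0\}$, and Proposition \ref{ker}(iii) gives \eqref{FU}.

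In the same way, $\chi\kappa^{21}=0$ a.e.\ on $\{\theta<0\}$. If $\rho(\{0\})>0$, then $\chi(0)=1$. Therefore the equalities $\Delta(S,[0,T])=0$, for all $S$, are exactly (G).
\end{proof}

\begin{lemma}\label{abs}
If \eqref{gar} holds and $\beta^1,\beta^2$ are strongly regular, then {\rm (AC)} holds for $\beta^1,\beta^2$.
\end{lemma}
\begin{proof}
Let $r_0$ be valid for both variations. Let $I_1,I_2\subset(0,T)$ be disjoint open intervals of length less than $r_0$, with $I_2$ to the left of $I_1$. For $P_j\in C_c^\infty(I_j)$, let $a\in\mathcal A$ give the weight $P_j'$ to $\beta^j$, and put $\Vert P\Vert:=\max_j\Vert P_j\Vert_\infty$.

An integration by parts in \eqref{lin} gives $y^a=P_1F_1+P_2F_2+w$, with $\Vert y^a\Vert_\infty+\Vert w'\Vert_\infty\le C\Vert P\Vert$. We insert this in $\lambda\mathcal Q(a,a)=\sum_j\int P_j'\,pA_jy^a_t\,dt$ and examine the terms.
\begin{itemize}
\item The function $t\mapsto p(t)A_j(t)w_t$ has variation $O(\Vert P\Vert)$. Integrating by parts, the terms with $w$ are $O(\Vert P\Vert^2)$.
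\item Since $|I_j|<r_0$, the term which pairs $P_j'$ with $P_jF_j$ equals $\int P_j'P_j\,pA_j(\{0\})F_j\,dt$. Integrating by parts, it is $O(\Vert P\Vert^2)$.
\item The term which pairs $P_2'$ with $P_1F_1$ is zero.
\end{itemize}
Therefore
\begin{equation}\label{Q12}
\lambda\mathcal Q(a,a)=\iint P_1'(t)P_2(t+\theta)\kappa^{12}(t,\theta)+O(\Vert P\Vert^2).
\end{equation}

Fix real $\varphi_j\in C_c^\infty(I_j)$. The map $H(t):=\varphi_1(t)\varphi_2(t+\cdot)\kappa^{12}(t,\cdot)$ has bounded variation with values in $L^1(\rho)$. So $\Vert\int H(t)e^{\ii\eta t}dt\Vert_{L^1(\rho)}\le C/|\eta|$. Let $\mu:=(\int H(t)dt)\rho$ and $\hat\mu(\xi):=\int e^{\ii\xi\theta}\mu(d\theta)$.

Fix $q>\operatorname{codim}Y$. Take frequencies $\xi_1,\dots,\xi_q\ge1$ with $\xi_{l+1}\ge2\xi_l$, and unimodular $\zeta_l$ with $\zeta_l\hat\mu(\xi_l)=|\hat\mu(\xi_l)|$. For a unit vector $c\in\R^q$ set
\[
P_1:=\varphi_1\sum_lc_l\sin(\xi_lt),\qquad P_2:=\varphi_2\sum_lc_l\re(\zeta_le^{\ii\xi_lt}).
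\]
In \eqref{Q12}, the terms containing $\varphi_1'$ are bounded. So are the terms with a nonzero frequency $\xi_{l'}\pm\xi_l$ in $t$, because their factor $\xi_l$ is at most $2|\xi_{l'}\pm\xi_l|$. There remains
\[
\lambda\mathcal Q(a,a)=\tfrac12\sum_lc_l^2\,\xi_l|\hat\mu(\xi_l)|+O(1),
\]
with a bound which does not depend on the frequencies. We can choose $c$ so that $a\in Y$. Then \eqref{gar} bounds $\min_l\xi_l|\hat\mu(\xi_l)|$ by a constant independent of the frequencies. Hence $\xi\hat\mu(\xi)$ is bounded. So $\hat\mu\in L^2(\R)$, and $\mu$ is absolutely continuous.

Let $E$ be a Lebesgue-null Borel set which carries the singular part of $\rho$. We have proved that $\iint\varphi_1(t)\varphi_2(t+\theta)1_E(\theta)\kappa^{12}=\mu(E)=0$. The rectangles $I_1\times I_2$ cover $\{(t,s):0<s<t<T\}$. It follows that $1_E\kappa^{12}=0$ a.e.\ on $\{\theta<0\}$, which is (AC).
\end{proof}

\noindent{\bf The end of the proof of Theorem \ref{th1}.}
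For each finite list of regular variations and each compact set $U_0$ as above, consider the unit vectors $\lambda$ which satisfy (Si), (Sl), (MP) for $u\in U_0$, and (G) and \eqref{FU} for all pairs of the list. This set is nonempty by Lemmas \ref{ind}(i) and \ref{four}. It is compact, because (G) and \eqref{FU} define linear subspaces of $\R^{m*}$. Merging lists and compact sets shows that these sets have the finite intersection property. A common point $\lambda$ satisfies (NN)--(MP), and it satisfies (G) and \eqref{FU} for all regular pairs.

Since $\mathfrak K$ is separable, the set of the densities $\kappa^{\beta\beta'}$ of the regular pairs contains a dense sequence $(\kappa_j)$. By \eqref{FU} we can choose $k_1<k_2<\cdots$ such that $\mathfrak m(\kappa_j,\xi)\le1/l$ whenever $j\le l$ and $1/l\le\epsilon_{k_l}|\xi|\le l$. As $\mathfrak m(\cdot,\xi)$ is $1$-Lipschitz on $\mathfrak K$, (FC) holds with $\mathbb K=\{k_l:l\ge1\}$. \qed

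\medskip
\noindent{\bf The end of the proof of Theorem \ref{th2}.}
For a fixed list and a fixed $U_0$, let $\lambda$ be given by Lemma \ref{ind}(ii). Lemma \ref{four} gives (G), and it gives \eqref{FU} for every scale. If $\mathfrak m(\kappa^{12},\xi_k)$ stayed away from $0$ for some sequence $\xi_k\to+\infty$, the scale $1/\xi_k$ would contradict \eqref{FU}. So (R) holds for the list, by Proposition \ref{ker}(iv). Lemma \ref{abs} gives (AC) for its strongly regular members. The conditions (G), (R) and (AC) are linear in $\lambda$, and the same finite intersection argument completes the proof. \qed

\section{Proof of the converse}
We prove the first assertion of Theorem \ref{th3}; the second follows from it and from Theorem \ref{th1}. We enlarge $\rho$ so that it also dominates the $D_j(t)$.

Suppose that $(\ox,\ou)$ is not a first-order solution. Then there are $c>0$ and admissible processes $(x^k,u^k)$ such that $\epsilon_k:=\Vert x^k-\ox\Vert_\infty$ is a scale and $J(x^k,u^k)\ge J(\ox,\ou)+c\epsilon_k$. Take the multipliers for this scale, with $\lambda_0=1$, and keep only the indices in $\mathbb K$. Set
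\[
y^k:=\frac{x^k-\ox}{\epsilon_k},\qquad a^k:=u^k-\ou,\qquad P^k(t):=\frac1{\epsilon_k}\int_0^ta^k .
\]
For a $d\times d$ matrix $\kappa$ with entries in $\mathfrak K$ and a bounded function $Z$, let
\[
\mathcal I_k(\kappa,Z):=\iint a^k(t)^\top\kappa(t,\theta)Z(t+\theta),
\]
so that $|\mathcal I_k(\kappa,Z)|\le C\Vert\kappa\Vert_1\Vert Z\Vert_\infty$. Let $\kappa^0$ be the matrix whose $j$-th row is the density of $p(t)D_j(t)(d\theta)B(t+\theta)$.

\begin{lemma}\label{c1}
The $P^k$ are uniformly bounded, $(I-\Pi)a^k\to0$ in $L^1$, and
$\liminf_k\mathcal I_k(\kappa^0,P^k)\ge c$.
\end{lemma}
\begin{proof}
By \eqref{H1} and \eqref{aff}, uniformly in $t$,
\begin{equation}\label{yk}
(y^k)'=B(P^k)'+Ly_t^k+\sum_ja_j^kD_jy^k_t+o(1).
\end{equation}
Multiply by the Lipschitz matrix $(B^\top B)^{-1}B^\top$ and integrate by parts. Since $\Vert y^k\Vert_\infty=1$, the $P^k$ are uniformly bounded. Hence $a^k\to0$ weakly$^*$. Moreover the functions $w^k:=y^k-BP^k$ are equi-Lipschitz, so they form a relatively compact set in $C^0([-r,T],\R^n)$. It follows that $\int a_j^k\,pD_jw^k_t\,dt\to0$.

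The conditions (Si), (Sl) and (T) give $\liminf p(T)y^k(T)\ge c$, and (MP) gives $pBa^k\le0$. By (AE), $p=p(T)X$. Applying Proposition \ref{res} to \eqref{yk}, we get $p(T)y^k(T)\le\mathcal I_k(\kappa^0,P^k)+o(1)$.

Finally, every subsequence of $(u^k)$ has a subsequence which generates a Young measure $(\varsigma_t)$ on $U$. Its barycentre is $\ou(t)$ a.e. The barycentre of a compactly supported probability measure lies in the relative interior of the convex hull of its support. So $(I-\Pi(t))(u-\ou(t))=0$ on the support of $\varsigma_t$, and $\int|(I-\Pi)a^k|\to0$.
\end{proof}

We extend $P^k$ to $\R$ continuously, by $0$ outside $[0,T+\epsilon_k]$ and affinely on $[T,T+\epsilon_k]$. We set $a^k:=\epsilon_k(P^k)'$ on $\R$. Both sequences remain bounded, and $(I-\Pi)a^k\to0$ in $L^1(\R)$.

Let $\vartheta$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Write $\vartheta_{(s)}(t):=s^{-1}\vartheta(t/s)$. For $M>1$, the function
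\[
P^{k,M}:=(\vartheta_{(\epsilon_k/M)}-\vartheta_{(M\epsilon_k)})*P^k
\]
is bounded in $L^\infty\cap L^2$, uniformly in $k$. Its spectrum lies in $\{1/M\le\epsilon_k|\xi|\le2M\}$.

\begin{lemma}\label{c2}
For every $\kappa$, we have $\limsup_k|\mathcal I_k(\kappa,P^k-P^{k,M})|\le C\Vert\kappa\Vert_1/M$. For every $M$, we have $(I-\Pi)P^{k,M}\to0$ in $L^1(\R)$.
\end{lemma}
\begin{proof}
Since $P^k$ is $C/\epsilon_k$-Lipschitz, $\Vert P^k-\vartheta_{(\epsilon_k/M)}*P^k\Vert_\infty\le C/M$. The remaining part $Z^k:=\vartheta_{(M\epsilon_k)}*P^k$ is bounded, and $\epsilon_k\Vert(Z^k)'\Vert_\infty\le C/M$. Suppose first that $\kappa$ is a finite sum of products $\varphi(t)\kappa_1(\theta)$ with $\varphi\in C_c^1(0,T)$. An integration by parts gives
\[
\mathcal I_k(\kappa,Z^k)=-\epsilon_k\iint P^k(t)^\top\big[\partial_t\kappa\,Z^k(t+\theta)+\kappa\,(Z^k)'(t+\theta)\big].
\]
This proves the first assertion for such $\kappa$, and the general case follows by density.

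Next, $\vartheta_{(1/M)}-\vartheta_{(M)}$ has integral $0$, so it is the derivative of a Schwartz function $\psi$. Then $P^{k,M}=\psi_{(\epsilon_k)}*a^k$, and $(I-\Pi(t))P^{k,M}(t)$ equals
\[
\big(\psi_{(\epsilon_k)}*((I-\Pi)a^k)\big)(t)+\int\psi_{(\epsilon_k)}(s)\big(\Pi(t-s)-\Pi(t)\big)a^k(t-s)\,ds .
\]
The first term tends to $0$ in $L^1$ by Lemma \ref{c1}. The second does so by the continuity of translations in $L^1$.
\end{proof}

\noindent{\bf The end of the proof of Theorem \ref{th3}.}
Call $\kappa$ \emph{negligible} when $\mathcal I_k(\kappa,P^k)\to0$. The negligible kernels form a closed subspace. By Lemma \ref{c2}, $\kappa$ is negligible as soon as $\mathcal I_k(\kappa,P^{k,M})\to0$ for each $M$. We show that $\kappa^0$ is negligible, which contradicts Lemma \ref{c1}.

Let $\tilde\kappa(t,\theta):=\Pi(t)\kappa^0(t,\theta)\Pi(t+\theta)$. The difference
\[
\kappa^0-\tilde\kappa=(I-\Pi(t))\kappa^0+\Pi(t)\kappa^0(I-\Pi(t+\theta))
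\]
is negligible, by Lemmas \ref{c1} and \ref{c2} and Proposition \ref{ker}(i).

As $\delta\downarrow0$, the sets $S_\delta:=\{t:\ou(t)\pm\delta\Pi(t)\mathbf e_j\in\co U\text{ for }1\le j\le d\}$ increase to $[0,T]$. By Carath\'eodory's theorem and Filippov's measurable selection lemma, there are variations $\beta^{j,\pm}=(\beta_l,v_l)_l$ such that $\sum_l\beta_l(v_l-\ou)=\pm1_{S_\delta}\Pi\mathbf e_j$ a.e. They are regular, because $F_{\beta^{j,\pm}}=\pm1_{S_\delta}B\Pi\mathbf e_j$. The density attached to the pair $(\beta^{j,+},\beta^{j',+})$ is $1_{S_\delta}(t)1_{S_\delta}(t+\theta)\tilde\kappa_{jj'}$, and it tends to $\tilde\kappa_{jj'}$ in $\mathfrak K$. So (G) and (FC) give two facts:
\begin{itemize}
\item the matrix $\rho(\{0\})\tilde\kappa(t,0)$ is symmetric for a.e.\ $t$;
\item $\mathfrak m(\tilde\kappa_{jj'},\xi)\to0$ uniformly on each band $1/M\le\epsilon_k|\xi|\le2M$.
\end{itemize}

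For a symmetric matrix $H\in C_c^1(0,T)$ we have
\[
\int(a^k)^\top HP^k=-\frac{\epsilon_k}2\int(P^k)^\top H'P^k\to0 .
\]
By density, $1_{\{\theta=0\}}\tilde\kappa$ is negligible.

The kernel $1_{\{\theta<0\}}\tilde\kappa$ is the limit of its averages in $t$ over the cells of finer and finer partitions. It is therefore enough to treat $1_I(t)\kappa_I(\theta)$, where $\kappa_I$ is the mean of $1_{\{\theta<0\}}\tilde\kappa(t,\cdot)$ over an interval $I$. By the second fact, the Fourier transform of $\kappa_I\rho$ tends to $0$ uniformly on the spectrum of $P^{k,M}$. By Plancherel's theorem, $\int\kappa_I(\theta)P^{k,M}(\cdot+\theta)\rho(d\theta)\to0$ in $L^2(\R)$. Hence $1_I\kappa_I$ is negligible, and so is $\kappa^0$. \qed

\end{document}
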